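# Cube-Root Spare Bandwidth Closes the Relaxation Gap for Pull-Based Age of Incorrect Information over Lossy Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor tracks $L$ independent finite Markov sources by pulling updates over links whose success probabilities lie in a fixed interval $[\sigma,1-\sigma]$. Imposing a budget of $M$ pulls per slot only in expectation gives a lower bound on the discounted age of incorrect information (AoII). We determine how much spare bandwidth is needed, in the worst case, to attain this bound. For $1\le K\le\sqrt M$, we construct a policy that makes at most $\lceil M+K\rceil$ pulls in every slot and is within a factor $1+O(M/K^3)$ of the bound. The constant depends only on $\sigma$, and no indexability or mixing condition is needed. For large $M$ and $K\le\sqrt{M/\log_2M}$, no policy achieves a better order. Hence the worst-case ratio tends to one exactly when $K/M^{1/3}\to\infty$. For the $p$-th power of the AoII, the critical exponent is $p/(2p+1)$. Without spare bandwidth, and with a budget proportional to $L$, the normalized optimality gap per source is $O(L^{-1/2})$, uniformly over sources and discount factors. The policy may depart from maximum a posteriori (MAP) estimates. When the benchmark uses MAP estimation, the policy is obtained from one linear program.

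## I. Introduction

A monitor that follows many processes over a shared link must decide in every slot which of them to query. The age of incorrect information [2] measures the cost of these decisions by the duration of the current estimation error. For a source $X_t$ with estimate $\hat X_t$, it evolves as
$$
\Delta_t=(\Delta_{t-1}+1)\,\mathbf 1\{\hat X_t\ne X_t\}.\tag{1}
$$

Zanni, Assaad, and Soleymani [1] studied this metric for arbitrary finite Markov sources under MAP estimation. They reduced each source to its last observed state and the time since that observation. For many sources they proposed Whittle index policies, and proved indexability when the discount factor $\gamma$ and the success probability $s$ satisfy $\gamma\le1/(1+s)$. They evaluated these policies numerically. This leaves open whether any tractable policy is nearly optimal for every collection of Markov sources and every discount factor.

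We give such a policy for lossy links, using a small amount of spare bandwidth. When each source follows its part of the relaxed solution, the demand fluctuates by about $\sqrt M$ around its mean $M$. One might therefore expect a square-root rule, as in many-server queues [16]. The correct order is $M^{1/3}$.

The following intuition explains the exponent. Suppose that about $nM$ sources each need one update every $n$ slots. Their number can exceed its mean by $\sqrt{nM}$ and stay there, which adds $\sqrt{M/n}$ pulls per slot. A reserve of $K$ pulls is then insufficient up to $n\approx M/K^2$. At that scale a fraction $K/M$ of the updates must be skipped, at a cost of order $n^2$ each. The relative loss is $M/K^3$. We prove that no collection of sources is worse than this.

### A. Existing Guarantees and Related Work

Pull-based AoII with MAP estimation was formulated for one general source in [3]; see also [4]. Index policies for multi-source AoII appear in [1], [17]. They rest on Whittle's relaxation [5], and their classical asymptotic optimality theorem requires indexability and a global attractor [6].

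For general restless bandits with finite-horizon or discounted costs, a relaxation with one constraint per slot yields asymptotically optimal policies without indexability [7]–[9]. The errors are additive and grow with the effective horizon. For average rewards, Hong et al. [10] obtain an $O(L^{-1/2})$ gap per arm under a synchronization assumption. Zhang, Hong, and Wang [11] obtain this rate for fully heterogeneous arms with bounded rewards, under a mixing assumption; see also [12]. These results cover controlled arms, which ours do not. They do not give multiplicative guarantees that are uniform over sources and horizons.

Our policy borrows several ideas. Simulating independent single-arm policies follows [10], and fixed ranks among arms are used in [11]. Priorities that grow linearly with waiting time are due to Kleinrock [13]. Comparison with a benchmark that has fewer resources goes back at least to [14]. That waiting lets several requests share one transmission is familiar from broadcast scheduling [15]. The ingredients we add are an exact resynchronization through Markov bridges, a particular law for the priority weights, and a backlog bound that allows arbitrary dependence over time.

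### B. Main Contributions and Organization

The first three items assume success probabilities in $[\sigma,1-\sigma]$ and are stated here for the linear AoII.

- We convert any single-source policies with expected load at most $M$ in every slot into a policy with a hard limit of $\lceil M+K\rceil$ pulls, for $1\le K\le\sqrt M$. The expected AoII accumulated by each source over each horizon grows by a factor of at most $1+O(M/K^3)$ (Theorem 1).
- We prove a matching lower bound relative to the relaxation, for large $M$ and $1\le K\le\sqrt{M/\log_2M}$. For $K=0$ the ratio is unbounded (Theorem 2).
- With $B$ pulls per slot, $2\le B\le L$, and no spare bandwidth, we obtain a normalized optimality gap of $O(L/B^{3/2})$ per source (Corollary 2).
- We show that no amount of spare bandwidth gives the Whittle index policy a bounded ratio, even on indexable sources (Proposition 1).

Sections II and III give the model and the relaxation. Section IV defines the policy, and Section V analyzes it. Section VI contains the negative results, and Section VII concludes. Proofs are in the appendices.

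## II. Multi-Source System Model

### A. Sources and Links

Source $j\in\{1,\dots,L\}$ is a Markov chain $X^j_t$ with $N_j<\infty$ states and an arbitrary known transition matrix $P^j$. The sources are independent. Their states at time $0$ are known, and $\Delta^j_0=0$.

In slot $t\ge1$, the monitor chooses a set of sources to pull. A pull of source $j$ succeeds with probability $s_j$, independently of everything else, and then reveals $X^j_t$. We fix $\sigma\in(0,1/2]$ and assume
$$
\sigma\le s_j\le1-\sigma .\tag{2}
$$

### B. Estimates and Penalties

After seeing the outcomes, the monitor outputs estimates $\hat X^j_t$. After a success, the estimate is the revealed state. The AoII $\Delta^j_t$ follows (1). If the last observation was state $i$ and occurred $n$ slots ago, the MAP estimate is a mode of row $i$ of $(P^j)^n$, with fixed tie-breaking.

The penalty in a slot is $(\Delta^j_t)^p$, where $p>0$ is fixed. The usual AoII is the case $p=1$. Throughout, $c$ and $C$ denote positive constants that depend only on $\sigma$ and $p$ and may change from line to line.

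## III. Scheduling Problem and Its Relaxation

### A. Main Optimization Problem

For $\gamma\in(0,1)$, the cost of a policy is
$$
J=\sum_{t\ge1}\gamma^t\sum_{j=1}^L\mathbb E\,(\Delta^j_t)^p .
$$
Let $V^*(B)$ be the infimum of $J$ over causal randomized rules for pulling and estimating that make at most $B$ pulls in every slot. Let $V^*_{\rm MAP}(B)$ be the infimum under MAP estimation. For $p=1$, the latter is the multi-source problem of [1].

### B. Per-Slot Relaxation

A *plan* is a causal randomized rule that pulls and estimates one source using only that source's observations. We write $\bar a^j_t\in\{0,1\}$ and $\bar\Delta^j_t$ for its action and AoII when it runs alone. A family of plans has *load at most $M$* if
$$
\sum_{j=1}^L\mathbb P(\bar a^j_t=1)\le M\qquad\text{for every }t.\tag{3}
$$
Let $V^{\rm rel}(M)$ be the infimum cost of such families, and define $V^{\rm rel}_{\rm MAP}(M)$ likewise. Any joint policy induces plans with the same marginal laws, because each plan can simulate the other sources privately. Hence
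$$
V^{\rm rel}(B)\le V^*(B),\qquad V^{\rm rel}_{\rm MAP}(B)\le V^*_{\rm MAP}(B).\tag{4}
$$

Under MAP estimation, [1, Theorem 1] shows that the joint law of the state and AoII of a source, given its observations, is determined by the pair $(i,n)$. Up to a horizon $H$, the relaxation is therefore a linear program in the probabilities that source $j$ is at $(i,n)$ in slot $t$ and takes action $a$. Its constraints are flow conservation and (3), and it has $O(H^2\sum_jN_j)$ variables.

Plans that follow its solution and stop pulling after $H$ cost at most $V^{\rm rel}_{\rm MAP}(M)+L\sum_{t>H}\gamma^tt^p$. The last term is at most any given $\delta\in(0,1]$ for some $H=O\big(\frac1{1-\gamma}\log\frac{2L}{\delta(1-\gamma)}\big)$.

## IV. Suspend-and-Replay Policy

Fix real numbers $M\ge1$ and $1\le K\le\sqrt M$, and plans with load at most $M$. Put $B=\lceil M+K\rceil$, so that $B\le3M$.

### A. Random Priority Weights

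Define
$$
m=\frac M{K^2},\qquad \varepsilon=\frac{m^p}{K}=\frac{M^p}{K^{2p+1}},\qquad \rho=\min\{\varepsilon,\varepsilon^{1/(p+1)}\}.
$$
Each source independently draws $v_j$ uniformly from $[0,1]$, once, and receives the weight
$$
w_j=\min\Big\{\frac1m+Kv_j,\ \ \min\{1,\rho^{-1}\}+\frac{v_j}\rho\Big\}.\tag{5}
$$
Under congestion, sources with small weights wait longer. Several of their planned updates are then replaced by one, which reduces the load.

### B. Online Procedure

Each source is either *current* or *suspended*. Initially all are current. Let $f_j(x)$ be a fixed most likely successor of state $x$ under $P^j$.

**Algorithm 1.** In every slot $t\ge1$:

1. Each current source whose plan pulls in slot $t$ submits a *fresh* request with stamp $t$. Each suspended source resubmits its old request. A request of source $j$ with stamp $r$ has priority $w_j(t-r+1)$.
2. Serve the $B$ requests of highest priority, or all requests if there are fewer, by pulling their sources. Break ties by source index. The other requests are *refused*.
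3. If a fresh request is served, give the outcome to the plan.
4. If a fresh request is refused, toss a private coin with success probability $s_j$. On failure, tell the plan that its pull failed. On success, pause the plan and suspend the source.
5. If a suspended source with stamp $r$ is pulled successfully, sample its states between its last two real observations from their conditional law given those observations. Replay the plan on this sampled path over slots $r,\dots,t$, with a success in slot $r$ and private coins for later pulls. The source becomes current.
6. After a real success, output the revealed state. For a source that is suspended at the end of the slot, output $f_j(\hat X^j_{t-1})$. Otherwise output the plan's estimate.

Step 5 samples a Markov bridge. Given the endpoint $z$ at time $t$, the transition from $x$ at time $k$ to $y$ has probability $P_{xy}(P^{t-k-1})_{yz}/(P^{t-k})_{xz}$, where $P=P^j$.

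Even when the plans use MAP estimation, the output need not be the MAP estimate given the real observations.

## V. Performance Analysis

### A. Decoupling of the Plans

Consider a *log system*, in which every successful pull returns the true path since the previous success. Step 5 then uses that path. Let $\mathcal D_j$ consist of the path of source $j$, the random seed of its plan, and independent Bernoulli$(s_j)$ coins $(\xi^j_t)_{t\ge1}$.

**Lemma 1.** *Each $\Delta^j_t$ has the same law in the real system and in the log system. The log system can be constructed so that the trajectory of plan $j$ is a function of $\mathcal D_j$ alone and has the law of that plan running alone.*

*Proof.* See Appendix A.

We work in the log system from now on. The plans are independent of one another and of the weights. Each may have arbitrary dependence over time.

### B. Backlog and Suspension Lengths

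Define the backlog $Z_t$ as the sum of $1/s_j$ over sources suspended at the end of slot $t$. Fix a source $j_0$. Write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation conditional on $(\mathcal D_{j_0},w_{j_0})$.

**Lemma 2.** *There is a constant $A=A(\sigma,p)\ge1$ such that, for all $t$ and all $u\ge16/\sigma$,*
$$
\mathbb P_0\big(Z_t>Au^{p+1}\rho M\big)\le Ce^{-cu}.
$$

*Proof.* See Appendix B.

A *suspension* is a maximal interval of slots at whose ends a source is suspended. Let $D^j_t$ be the length of the suspension of source $j$ that contains $t$, or zero if there is none.

**Lemma 3.** *For all $j$ and $t$, $\ \mathbb E\big[(D^j_t)^{p+1}\mid\mathcal D_j\big]\le C\varepsilon$.*

*Proof.* See Appendix C.

The conditioning in Lemma 3 matters, because a plan's cost may come entirely from rare histories.

### C. Main Guarantee

**Theorem 1.** *Assume (2) and $1\le K\le\sqrt M$. For any plans with load at most $M$, Algorithm 1 makes at most $\lceil M+K\rceil$ pulls in every slot. For every source $j$ and every horizon $T$,*
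$$
\sum_{t=1}^T\mathbb E\,(\Delta^j_t)^p\le\Big(1+C\,\frac{M^p}{K^{2p+1}}\Big)\sum_{t=1}^T\mathbb E\,(\bar\Delta^j_t)^p,\tag{6}
$$
*where $C$ depends only on $\sigma$ and $p$.*

*Proof.* See Appendix D.

A discounted sum is a nonnegative combination of finite-horizon sums. Thus (6) holds for discounted costs as well. It also passes to upper limits of time averages and to weighted sums over sources. Together with (4) and Section III-B, it gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1, let $M$ be an integer and $\delta\in(0,1]$. One linear program, of size polynomial in $\sum_jN_j$, $1/(1-\gamma)$ and $\log(1/\delta)$, yields a policy with at most $\lceil M+K\rceil$ pulls per slot and*
$$
J\le(1+C\varepsilon)\big(V^*_{\rm MAP}(M)+\delta\big).
$$

The spare pulls can also be taken out of the original budget.

**Corollary 2.** *Assume (2), and let $2\le B\le L$ be an integer. For suitable plans, Algorithm 1 makes at most $B$ pulls per slot and satisfies*
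$$
\frac{1-\gamma}L\big(J-V^*(B)\big)\le C\,\frac{(L/B)^p}{\sqrt B}.
$$
*With $V^*_{\rm MAP}(B)$ in place of $V^*(B)$, the plans can be obtained from the linear program.*

*Proof.* See Appendix D.

**Remark 1.** Lemmas 1–3 use only $s_j\ge\sigma$. If $s_j\in[\sigma,1]$, then (6) holds with the additional term $C\varepsilon\sum_{t\le T}\mathbb P(\bar a^j_t=1)$ on the right; see Appendix D. Reliable links thus have an additive guarantee.

## VI. Necessity of Spare Bandwidth

### A. Lower Bound for All Policies

**Theorem 2.** *There are $c>0$ and $M_0$, depending only on $p$, with the following property. For integers $M\ge M_0$ and $1\le K\le\sqrt{M/\log_2M}$, there is an instance with all $s_j=1/2$ such that*
$$
V^*(M+K)\ge\Big(1+c\,\frac{M^p}{K^{2p+1}}\Big)V^{\rm rel}_{\rm MAP}(M)>0 .
$$
*For every integer $M\ge1$, the ratio $V^*(M)/V^{\rm rel}_{\rm MAP}(M)$ is unbounded over instances with all $s_j=1/2$.*

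*Proof.* See Appendix E.

For integers $M$ and $K$, let $\Gamma(M,K)$ be the supremum of $V^*(M+K)/V^{\rm rel}(M)$. The supremum ranges over all numbers of sources, transition matrices, initial states, discount factors and links satisfying (2), with a positive denominator.

**Corollary 3.** *In the range of Theorem 2,*
$$
\Gamma(M,K)=1+\Theta\big(M^p/K^{2p+1}\big).
$$
*As $M\to\infty$, $\Gamma(M,K_M)\to1$ if and only if $K_M/M^{p/(2p+1)}\to\infty$.*

*Proof.* The first claim follows from Theorems 1 and 2, since $V^{\rm rel}\le V^{\rm rel}_{\rm MAP}$. The second follows because $\Gamma$ is nonincreasing in $K$, because $\Gamma\ge1$ (take one source), and because $M^{p/(2p+1)}=o(\sqrt{M/\log M})$. ∎

Theorem 2 concerns the distance to the relaxed bound. It does not exclude efficient policies that approach $V^*(M)$ with fewer spare pulls.

### B. Whittle Index Policy

Indexable restless bandits on which Whittle's policy performs poorly are known [9]. This also happens in the model of [1], whatever the spare bandwidth.

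**Proposition 1.** *Let $p=1$. For every integer $B\ge1$ and every $G>0$, there is an instance with all $s_j=1/2$ and indexable sources on which the Whittle index policy with $B$ pulls per slot costs more than $G\cdot V^*_{\rm MAP}(1)$.*

*Proof.* See Appendix F.

## VII. Conclusions

For links with success probabilities bounded away from zero and one, the relaxed AoII bound is asymptotically attainable for all collections of independent finite Markov sources exactly when the spare bandwidth grows faster than $M^{1/3}$. A randomized priority rule attains it, with a guarantee for each source and each horizon.

We have not optimized the constants or their dependence on $\sigma$. The exact order of the gap for $K>\sqrt{M/\log_2M}$ remains open. So does the question whether the same guarantee is possible for policies that must always output the MAP estimate.

## Appendix A: Proof of Lemma 1

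We may let the real monitor sample a bridge after every success. In either system, its *record* consists of the weights, its private randomness so far, the link outcomes, and the path segments it has received or sampled. The *open segment* of a source is its path since its last real observation.

We claim by induction on $t$ that the record has the same law in both systems. We also claim that, given the record, the open segments are independent Markov chains started at the last observed states.

Decisions depend only on the record and fresh private randomness, and link outcomes are independent of the sources. Neither changes the conditional law of the open segments. At a success, the log system appends the open segment to the record. The real system appends its endpoint and a bridge to that endpoint, which has the same conditional law. By the Markov property, the source then continues from the endpoint in both systems. This proves the claims.

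The AoII is zero at a real observation. Hence $\Delta^j_t$ is a function of the record and the open segment, and has the same law in both systems.

In the log system, let $\xi^j_t$ decide the plan's pull in slot $t$, whether that pull is served, refused or replayed. Each coin is used at most once. Use separate independent coins for the pulls of suspended sources, which we call *retries*. Plan $j$ then observes $X^j_t$ exactly when $\bar a^j_t\xi^j_t=1$, as it would when running alone. Scheduling affects only when the monitor learns its trajectory. ∎

## Appendix B: Proof of Lemma 2

### A. Preliminary Estimates

Put $R=K\rho$. Then
$$
R=\min\{m^p,(Km)^{p/(p+1)}\}\ge m^{p/(p+1)}\ge1 .
$$
A weight $w$ with law (5) satisfies
$$
w\le2/\rho\le2K,\qquad \mathbb E\,w^{-(p+1)}\le2\varepsilon/p,\qquad \mathbb P(w<U)\ge\min\{1,U\rho/2\}\quad(U\ge2).\tag{7}
$$
For the second bound, the two branches of (5) contribute at most $m^p/(pK)$ and $\rho\max\{1,\rho\}^p/p$. Both equal $\varepsilon/p$. The third bound follows from $w\le1+v/\rho$.

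For $u\ge1$, the quantity $\mathbb E[(u/w)\mathbf 1\{w<u\}]$ is at most $u^{p+1}\cdot2\varepsilon/p$. By Jensen's inequality it is also at most $u(2\varepsilon/p)^{1/(p+1)}$. Thus, for some $C_1=C_1(p)$,
$$
\mathbb E\big[(u/w)\mathbf 1\{w<u\}\big]\le C_1u^{p+1}\rho.\tag{8}
$$
Set $C_2=2C_1+3$, $A_0=(C_2+6)/\sigma$ and $A=A_0+C_2+10$.

Fix $t$ and $u\ge16/\sigma$. Define
$$
x=u^{p+1}\rho M,\qquad \ell=\lceil um\rceil,\qquad \tau=\big\lceil2(2^{p+1}A+5)x/K\big\rceil .
$$
Since $M\ge K^2$ and $x/K=u^{p+1}Rm$,
$$
x\ge uK,\qquad \min\{x,\ xK/M,\ x^2/M\}\ge uR,\qquad \tau\le C(uR)^C.\tag{9}
$$
Consequently, a union of $O(\tau^2)$ events, each of probability at most $e^{-cuR}$, has probability at most $Ce^{-cu}$. We study the window $\mathcal W=(t-\tau,t]$ and regard the system as empty in slots $r\le0$.

Let $S^j_r=\bar a^j_r\xi^j_r$. By (3),
$$
\sum_j\mathbb E\,S^j_r/s_j\le M.\tag{10}
$$
A *job* is a fresh request with $S^j_r=1$. It arrives in slot $r$, has *work* $1/s_j$, and departs at the next successful pull of its source, possibly in slot $r$. Every successful pull is a departure. The backlog changes by the work that arrives minus the work that departs.

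Call a request *urgent* if its priority is at least $u$. A slot is *saturated* if $B$ urgent requests are served in it. In a saturated slot, only urgent requests are served. In an unsaturated slot, all urgent requests are served.

### B. Arrivals in Saturated Intervals

Suppose that every slot of an interval $I$ is saturated. A job of source $j$ arriving in $I$ cannot depart in $I$ before it is urgent. Hence the arrivals of source $j$ in $I$ are at least $u/w_j$ slots apart, and their number is at most $1+|I|w_j/u$.

Put $\kappa=M/K\ge1$. If $|I|\le\ell\le2um$, then (5) bounds this number by
$$
Y_j(I):=\min\{S_j(I),\ 3+2\kappa v_j\},\qquad S_j(I):=\sum_{r\in I}S^j_r .
$$
We define $Y_j(I)$ by this formula for every interval, saturated or not. These variables are independent across sources, and $v_j$ is independent of $S_j(I)$.

Let $\theta=\sigma/(96\kappa)$. For $j\ne j_0$, abbreviate $Y=Y_j(I)$ and $S=S_j(I)$. The key estimate is
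$$
\mathbb E\Big[Y+\frac\theta\sigma Y^2\,\Big|\,S\Big]\le S\Big(1+\frac1{8\kappa}\Big).\tag{11}
$$
For $S\le12$, it follows from $Y\le S$. For $S>12$, put $S'=\min\{S,5\kappa\}$, so that $Y\le S'$. When $v_j\le S/(8\kappa)$, we have $Y\le3+S/4\le S/2$. Therefore
$$
\mathbb E[Y\mid S]\le S-\frac{SS'}{16\kappa},\qquad \frac\theta\sigma Y^2\le\frac{SS'}{96\kappa},
$$
which proves (11). Thus the load removed by small weights pays for the variance of frequently updated sources.

We have $\theta Y/s_j\le1$, and $e^y\le1+y+y^2$ on $[0,1]$. Independence, (10) and (11) give
$$
\mathbb E_0\exp\Big(\theta\sum_{j\ne j_0}\frac{Y_j(I)}{s_j}\Big)\le\exp\big(\theta(M+K/8)|I|\big).
$$
Define the excess $E(I)=\big(\sum_{j\ne j_0}Y_j(I)/s_j-(M+K/4)|I|\big)_+$. For $y\ge0$,
$$
\mathbb P_0\big(E(I)>y\big)\le\exp\big(-\theta y-\theta K|I|/8\big).\tag{12}
$$

Cut $\mathcal W$ into full blocks of length $\ell$ and one remainder. By (12), the sum of the excesses of the full blocks has mean at most
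$$
(\tau/\ell)\,\theta^{-1}e^{-cu}\le Cxe^{-cu}.
$$
It is therefore at most $x$, except with probability $Ce^{-cu}$. By (9) and (12), outside an event of probability $Ce^{-cu}$, every interval in $\mathcal W$ of length at most $\ell$ also has excess at most $x$.

Any interval in $\mathcal W$ is a disjoint union of full blocks and at most two shorter intervals. Source $j_0$ brings work at most $(1+2K|I|/u)/\sigma\le x+K|I|/8$ to a saturated interval $I$. Hence, outside the exceptional events, the work arriving in any saturated interval $I\subseteq\mathcal W$ is at most
$$
(M+3K/8)|I|+4x.\tag{13}
$$

### C. Departures in Saturated Intervals

Call a pull *regular* unless it serves a fresh request of $j_0$. Under $\mathbb P_0$ and given the past, the regular pulls in a slot succeed independently with probabilities $s_j$. Each removes work with conditional mean one and with values in $[0,1/\sigma]$.

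An interval $I$ contains at most $3M|I|$ pulls. By the Azuma–Hoeffding inequality, the work removed by its regular pulls falls short of their number by more than $x+K|I|/16$ with probability at most
$$
\exp\Big(-\frac{2\sigma^2(x+K|I|/16)^2}{3M|I|}\Big)\le e^{-cxK/M}\le e^{-cuR}.
$$
We exclude these events for all intervals in $\mathcal W$.

A fresh request of $j_0$ can be urgent only if $u\le2K$, and then $1\le K/16$. So every saturated slot contains at least $M+15K/16$ regular pulls. Combining this with (13), every saturated interval $(a,b]\subseteq\mathcal W$ satisfies
$$
Z_b\le Z_a+5x-K(b-a)/2.\tag{14}
$$

### D. Unsaturated Slots

A source suspended at the end of an unsaturated slot $r$ either has a nonurgent request or has just failed a retry.

Apart from $j_0$, the first kind contributes at most
$$
G_r=\sum_{j\ne j_0}\frac1{s_j}\,\mathbf 1\{S^j_{r-k+1}=1\text{ for some }k\ge1\text{ with }w_jk<u\}.
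$$
By (8) and (10), $\mathbb E_0G_r\le M\sum_{k\ge1}\mathbb P(wk<u)\le C_1x$. The summands are independent and lie in $[0,1/\sigma]$, so $\mathbb E_0e^{\sigma G_r}\le e^{2\sigma C_1x}$. Thus $G_r\le(2C_1+1)x$, except with probability $e^{-\sigma x}$. Source $j_0$ adds at most $1/\sigma\le x$.

Given the past, the work of the failed retries has mean at most $(1-\sigma)Z_{r-1}$. By Hoeffding's inequality, it exceeds that mean by $x$ with probability at most $e^{-cx^2/M}$.

By (9), outside an event of probability $Ce^{-cu}$, every unsaturated $r\in\mathcal W$ satisfies
$$
Z_r\le(1-\sigma)Z_{r-1}+C_2x.\tag{15}
$$

### E. Induction over Levels

Assume (14) and (15). If $r$ is unsaturated and $Z_{r-1}>A_0x$, then
$$
Z_r\le Z_{r-1}-6x\le Z_{r-1}-5x-K/2 .
$$
In any interval, the number of maximal saturated subintervals exceeds the number of unsaturated slots by at most one. Consequently, if $t-\tau\le a\le t$ and $Z_r>A_0x$ for $a\le r<t$, then
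$$
Z_t\le Z_a+5x-K(t-a)/2.\tag{16}
$$

Suppose also that $Z_{t-\tau}\le2^{p+1}Ax$. If $Z_r>A_0x$ throughout $[t-\tau,t]$, then (16) gives $Z_t\le0$, a contradiction. Let $b$ be the last time in that interval with $Z_b\le A_0x$. If $b<t$, then (14) or (15) gives $Z_{b+1}\le(A_0+C_2+5)x$, and (16) gives $Z_t\le Ax$. This conclusion is immediate if $b=t$.

Write $q(u)=\sup_t\mathbb P_0(Z_t>Au^{p+1}\rho M)$. We have proved
$$
q(u)\le Ce^{-cu}+q(2u).
$$
Since $Z_t\le L/\sigma$, we have $q(2^ku)=0$ for large $k$. Iteration gives $q(u)\le C\sum_{k\ge0}e^{-c2^ku}\le Ce^{-cu}$. ∎

## Appendix C: Proof of Lemma 3

### A. Probability of a Refusal

We first show that, for all $t$ and $U>0$,
$$
\mathbb P_0(\text{a request of priority at least }U\text{ is refused in slot }t)\le\psi(U):=C\exp\big(-cU^{1/(p+1)}\big).\tag{17}
$$
Define $u$ by $U=8Au^{p+1}$. By enlarging $C$, we may assume $u\ge16/\sigma$. Lemma 2 bounds the backlog at any fixed time by $U\rho M/8$, except with probability $Ce^{-cu}$. On the event in (17), $B$ requests of priority at least $U$ are served in slot $t$.

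*Case $U\rho\le2$.* Let $F$ count the sources $j\ne j_0$ with $\bar a^j_t=1$ and $w_j\ge U$. On the event in (17),
$$
M+1\le B\le Z_{t-1}+F+1 .
$$
The variable $F$ is a sum of independent indicators. By (3) and (7), its mean is at most $M-U\rho M/2$. If $Z_{t-1}\le U\rho M/8$, then $F$ exceeds its mean by at least $3U\rho M/8$. Bernstein's inequality bounds this probability by $e^{-cU^2\rho^2M}\le e^{-cU}$, since $\rho^2M\ge R^2\ge1$.

*Case $U\rho>2$.* Put $d=\lceil U\rho/4\rceil$, so that $d<U\rho/2$. All weights are at most $2/\rho$. The $B$ requests served in slot $t$ were therefore present in each slot $t-k$ with $0\le k<d$, with priorities at least $U-2k/\rho$. In that slot, a request with stamp greater than $t-d$ has priority at most $2(d-k)/\rho$, which is smaller.

Thus these $d$ slots contain $dB\ge U\rho M/4$ pulls, all of them retries of jobs counted in $Z_{t-d}$. If $Z_{t-d}\le U\rho M/8$, these retries remove work at most $dB/2$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-cdB}\le e^{-cU}$. This proves (17).

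### B. Moments of a Suspension

Write $w=w_{j_0}$ and $D=D^{j_0}_t$. Suppose that $D\ge4k$ for an integer $k\ge1$. Choose $4k$ consecutive slots of the suspension that include $t$. In each of the last $2k$ of them, the request has priority at least $2kw$, and it is either refused or retried without success.

So within $[t-4k,t+4k]$ there are either $k$ refusals at priority at least $2kw$, or $k$ successive failed retries of this source. Markov's inequality and (17) bound the first event. A union bound over starting slots bounds the second. Hence
$$
\mathbb P_0(D\ge4k)\le9\psi(2kw)+9k(1-\sigma)^k.\tag{18}
$$
For $w\le1$, summing (18) against $k^p$ gives $\mathbb E_0D^{p+1}\le Cw^{-(p+1)}$.

For $w>1$, (18) gives $\mathbb E_0D^{2p+2}\le C$. If $D\ge1$, then for some $k\ge0$ the request was refused in slot $t-k$ and failed retries in the next $k$ slots. Thus
$$
\mathbb P_0(D\ge1)\le\psi(w)\sum_{k\ge0}(1-\sigma)^k=\psi(w)/\sigma .
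$$
The Cauchy–Schwarz inequality gives $\mathbb E_0D^{p+1}\le C\psi(w)^{1/2}\le Cw^{-(p+1)}$.

Finally, $w$ is independent of $\mathcal D_{j_0}$. Averaging over $w$ and using (7) proves the lemma. ∎

## Appendix D: Proofs of Theorem 1 and Corollary 2

### A. Proof of Theorem 1

Fix a source and omit its index. If it is current at the end of slot $t$, then $\Delta_t\le\bar\Delta_t$. Indeed, after a real success $\Delta_t=0$. Otherwise the source was also current at the end of slot $t-1$ and the output is the plan's estimate, so the inequality follows by induction.

Let $\chi_t=\mathbf 1\{X_t\ne f(X_{t-1})\}$. Consider a suspension of length $D$ that starts in slot $r$.

- If $\bar\Delta_{r-1}\ge1$, the AoII during the suspension is at most $\bar\Delta_{r-1}+D\le2D\bar\Delta_{r-1}$.
- If $\bar\Delta_{r-1}=0$, the estimate in slot $r-1$ is correct. By Step 6, it stays correct until the first slot with $\chi_t=1$. After that the AoII is at most $D$.

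Summing over suspensions gives the pathwise bound
$$
\sum_{t=1}^T\Delta_t^p\le\sum_{t=1}^T\bar\Delta_t^p+\sum_{t=1}^TD_t^{p+1}\big(2^p\bar\Delta_{t-1}^p+\chi_t\big).
$$
The last factor is a function of $\mathcal D_j$. By Lemma 3,
$$
\sum_{t=1}^T\mathbb E\Delta_t^p\le(1+C\varepsilon)\sum_{t=1}^T\mathbb E\bar\Delta_t^p+C\varepsilon\sum_{t=1}^T\mathbb E\chi_t.\tag{19}
$$

Condition on the plan's seed and on the path and coins through slot $t-1$. If the plan has no success in slot $t$, its estimate is determined by these data. It is then wrong with probability at least $1-\max_yP_{X_{t-1},y}$, which is the conditional mean of $\chi_t$.

The independent event $\xi_t=0$ has probability at least $\sigma$, by (2). Therefore
$$
\sigma\,\mathbb E\chi_t\le\mathbb P(\bar\Delta_t\ge1)\le\mathbb E\bar\Delta_t^p .
$$
Substituting into (19) and applying Lemma 1 proves (6).

Applying the same argument on the event $\bar a_t=0$ gives $\mathbb E\chi_t\le\mathbb E\bar\Delta_t^p+\mathbb P(\bar a_t=1)$. This proves Remark 1. ∎

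### B. Proof of Corollary 2

Take $K=\sqrt{B/2}$ and $M=B-K$. Then $1\le K\le\sqrt M$ and $\varepsilon\le2^p/K$.

Consider the *blind* plans that pull independently in each slot with probability $B/(2L)$ and use MAP estimates. Their load is $B/2$. The AoII is at most the time since the last success, so their cost is at most
$$
V_0:=CL(L/B)^p/(1-\gamma).
$$
In particular, $V^{\rm rel}(B)\le V_0$.

Take plans of load at most $B$ and cost at most $V^{\rm rel}(B)+1$. At time zero, let each source replace its plan by the blind plan with probability $2K/B\le1$. The resulting load is at most $B-K=M$. Theorem 1 gives
$$
J\le\Big(1+\frac C{\sqrt B}\Big)\Big(V^{\rm rel}(B)+1+\frac{2K}BV_0\Big)\le V^{\rm rel}(B)+C+\frac{CV_0}{\sqrt B}.
$$
Now use (4), multiply by $(1-\gamma)/L$, and note that $1/L\le1/\sqrt B$. The MAP case is identical. ∎

## Appendix E: Proof of Theorem 2

### A. Construction

For $K\ge1$, let $n=\lceil8M/K^2\rceil$. For $K=0$, let $n$ be any sufficiently large integer. In both cases $n\ge\max\{8,8\log_2M\}$. Take $L=nM$ sources, with $M$ sources for each phase modulo $n$. Then
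$$
L2^{-n/2}\le n2^{-3n/8}\le1,\qquad nK\le3\sqrt L.\tag{20}
$$

In slot $1$, each source becomes *dormant* or *live*, with probability $1/2$ each. A dormant source stays in an absorbing state. A live source runs through periods of $n$ slots, which start at the times $t\ge2$ congruent to its phase. Before its first period it counts down deterministically.

At the start of a period, a live source draws a new uniform symbol from an alphabet of size $N$. It holds the symbol for $n-1$ slots and is in a fixed blank state in the last slot. Its state includes its position in the period. Put
$$
b=\sum_{k=1}^{n-1}k^p2^{-k},\qquad\text{so that}\quad \tfrac12\le b\le C .
$$

### B. Cost of the Relaxation

Let $T_0=\lceil(1-\gamma)^{-1/(2p+2)}\rceil$. Through slot $T_0$, each plan pulls with probability $1/n$. If it has learned that its source is live, then in every period starting after $T_0$ it pulls until the first success or the end of the symbol slots. It makes no other pulls.

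The load is $M$ through slot $T_0$. Afterwards it is at most $(M/2)\sum_{k\ge0}2^{-k}=M$.

Once the type is known, the MAP estimate is correct for dormant sources, in blank slots, and after a success in the current period. Each subsequent live period therefore has expected cost at most $b$. The first $T_0+n$ slots cost $o(1/(1-\gamma))$ as $\gamma\uparrow1$. A type remains unknown with probability $(1-1/(2n))^{T_0}$, and its cost is then $O((1-\gamma)^{-p-1})$. Hence
$$
\limsup_{\gamma\uparrow1}\,(1-\gamma)V^{\rm rel}_{\rm MAP}(M)\le\frac{Lb}{2n}=\frac{Mb}2.\tag{21}
$$
The relaxed value is positive for $N\ge2$, since pulls can fail.

### C. Cost of an Arbitrary Policy

Let $B=M+K$. Condition on the types, and let $\Lambda$ be the number of live sources. For one live period, let $Q_k$ be the probability that its source has no success in its first $k$ slots. For $k\le n-1$,
$$
Q_k\ge\max\{2^{-k},Q_{n-1}\}.
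$$
Before a success, the symbol is independent of the monitor's information. The probability of a correct guess before a success within the first $k$ slots is thus at most $k/N$. The expected cost of the period is at least
$$
\sum_{k=1}^{n-1}k^p\Big(Q_k-\frac kN\Big)\ge b+cn^{p+1}\big(Q_{n-1}-2^{-n/2}\big)_+-\frac{n^{p+2}}N,
$$
where the middle term comes from $k\ge n/2$.

In the first $T$ slots, each live source has between $T/n-2$ and $T/n$ complete periods. The expected number of successes is at most $BT/2$. So the sum of $Q_{n-1}$ over these periods is at least $\Lambda(T/n-2)-BT/2$.

Sum the period costs, use (20), and average over the types. The expected cost through slot $T$ is at least $aT-C'$, where $C'$ depends on neither $T$ nor the policy, and
$$
a=\frac{Mb}2-\frac{Mn^{p+2}}N+cn^p\,\mathbb E\Big(\Lambda-\frac L2-\frac32\sqrt L-1\Big)_+ .
$$
Here $\Lambda$ is binomial with parameters $L$ and $1/2$. By the central limit theorem, the expectation is at least $c\sqrt L$ for all large $L$. Choose $N$ large enough to absorb the negative term. Writing the discounted cost as a combination of finite-horizon costs gives
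$$
\liminf_{\gamma\uparrow1}\,(1-\gamma)V^*(M+K)\ge\frac{Mb}2+cn^p\sqrt{nM}.
$$

By (21), for $\gamma$ close enough to one the ratio is at least $1+cn^{p+1/2}/\sqrt M$. For $K\ge1$, this is at least $1+cM^p/K^{2p+1}$. For $K=0$, it tends to infinity with $n$. ∎

## Appendix F: Proof of Proposition 1

Let $\alpha<1/2$. In slot $1$, an $(\alpha,h)$-source enters a fixed absorbing state with probability $1-\alpha$. Otherwise it passes deterministically through $h$ other states before entering that state. For $h=\infty$, it stays in a second absorbing state instead. Before the first success, its expected AoII under MAP estimation is $g(n)=\alpha n\mathbf 1\{n\le h\}$. After a success, its AoII is zero forever.

A subsidy $W$ for idling is equivalent to a price $W$ per pull. For $W<0$, pulling is strictly optimal in every state. For $W\ge0$, idling is optimal after a success. Let $U(n,W)$ be the optimal cost at elapsed time $n$ before the first success. Idling is optimal there exactly when
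$$
W\ge\tfrac12\big(g(n)+\gamma U(n+1,W)\big).\tag{22}
$$
The expected number of pulls up to the first success is at most two. So $U$ is an infimum of affine functions of $W$ with slopes in $[0,2]$. Condition (22) is therefore preserved when $W$ increases, and the source is indexable for every $\gamma$.

For finite $h$, (22) shows that the index is at most $h^2$. For $h=\infty$, $U$ is nondecreasing in $n$. If idling is optimal at $n$, then
$$
U(n,W)=g(n)+\gamma U(n+1,W)\ge\alpha+\gamma U(n,W).
$$
By (22), the index before the first success is then at least $\alpha/(2(1-\gamma))$.

Take one $(1/3,h)$-source and $hB$ copies of an $(\alpha,\infty)$-source. With one pull per slot, serve the sources one after another until success, starting with the $(1/3,h)$-source. The undiscounted cost is at most $2/3+\alpha C''$, where $C''<\infty$ depends only on $h$ and $B$. Choose $\alpha$ so small that this is at most one. Then $V^*_{\rm MAP}(1)\le1$ for every $\gamma$.

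Now choose $\gamma$ with $\alpha/(2(1-\gamma))>h^2$ and $\gamma^h\ge1/2$. In each of the first $h$ slots, at least $B$ copies have not yet been observed successfully. The Whittle policy therefore ignores the $(1/3,h)$-source throughout these slots and costs at least $h^2/12$. Taking $h^2>12G$ completes the proof. ∎
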